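# Neurons as replicas of a spin glass: high-dimensional dynamics and sharp error thresholds of neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a wide shallow network is a convex function of the distribution of its neurons. We determine what this convexity delivers in high dimension for the spherical $p$-spin function, $p\ge3$, whose cubic case is the target on which Rotskoff and Vanden-Eijnden tested their particle theory. We prove that, from polynomial width onward, stochastic gradient descent on both layers reduces to the relaxation of a single spin glass: the neurons become independent replicas, and the network output remains a deterministic multiple of the target. This reduction yields sharp error thresholds. With a rescaled budget $\gamma$ on the output weights, the smallest possible error tends to $(1-\gamma E_0)_+$, where $E_0$ is the ground state energy. The best error reached by training in a dimension-independent number of steps is $(1-\gamma E_\infty)_+$, where $E_\infty=2\sqrt{(p-1)/p}<E_0$, however wide the network is. The same threshold governs layerwise training, from the nearly optimal width $d^{p-1}$ up to widths exponential in the dimension $d$.

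## 1 Introduction

Rotskoff and Vanden-Eijnden [1] asked whether a given function of many variables can be represented by a network that gradient descent actually finds. Their approach, developed concurrently in [2, 3, 4], treats the $n$ neurons as interacting particles and exploits the convexity of the loss in the particle distribution. They tested it on the spherical 3-spin function, chosen for its exponentially many critical points, and they set aside any analogy between that landscape and the loss. Their theory holds $d$ fixed as $n\to\infty$. It does not say how the width and the weights must grow with $d$, or whether the roughness of the target survives the passage to a convex problem.

Later work has quantified fluctuations [5], uniform-in-time approximation [6] and local convergence [7], and has constructed examples that need very large widths [8]. High-dimensional mean-field training is understood for several classes of targets that depend on a few directions [9, 10]. General polynomial targets have been treated for linearized networks, whose features do not move [11], and the basic step of convex network training is hard in the worst case [12]. The $p$-spin function falls outside these results. It has order $d^p$ independent coefficients and no preferred direction, and at the weight scale needed to fit it, the usual Grönwall constants diverge with $d$. To our knowledge, neither its optimal error nor its training dynamics has been determined before.

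**Neurons as replicas**—Our main result is a law of large numbers as $d\to\infty$ (Proposition 3.1). The neurons move a distance of order one and interact at order one. Nevertheless, the whole interaction reduces to one scalar, the fraction of the target already fitted. Each neuron climbs the $p$-spin landscape at a speed set by this scalar.

**The convex optimum and the glassy threshold**—We compute the minimum of the convex problem (Proposition 2.1) and the error reached by training (Proposition 3.2). The first is governed by the ground state energy and the second by the threshold energy of the spin glass. There is therefore an explicit interval of weight budgets in which the target can be represented but training stalls. Above that interval, training succeeds at polynomial width in a number of steps independent of $d$.

**The role of width**—If the output layer is optimized exactly after the features are trained, width $n\gg d^{p-1}$ reaches the same threshold. Passing it requires exponential width, and exponential width suffices (Proposition 4.1).

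**Methods and earlier work**—For a single spin, Cugliandolo and Kurchan [15] predicted the threshold $E_\infty$. Sellke [16] proved it for Langevin dynamics, using the hardness theorem of Huang and Sellke [17]. We use that theorem, and Lemma S6.2 adapts Sellke's escape argument to discrete time. The new step is to show that an average over replicas reconstructs the entire target, accurately enough to control the interacting system. It draws on Hermite expansions of Gibbs averages [19], Gaussian conditioning along an iteration [20], expansions of likelihood ratios [21], and the Maurey–Barron sampling argument [22].

**Key assumptions**—Inputs are uniform on the sphere, and fresh data are available at each step. The number of steps is arbitrary but fixed as $d\to\infty$. When both layers are trained together, we remove the components of degree below $p$ from the activation. The reduction and the lower bound hold with or without injected noise. Our proof that the threshold is attained uses a small amount of it.

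## 2 Parameters as replicas

Fix $p\geq3$. Let $S$ be the unit sphere of $\mathbb R^d$ with its uniform probability measure, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(S)$. The $p$-spin function is
$$H(x)=\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},$$
with independent standard Gaussian coefficients. For $p=3$ it is the target of [1], up to scaling.

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, with dimension $N_k$, and put $N=N_p\sim d^p/p!$. Our target $f$ is the component of $H$ in $\mathcal H_p$, normalized so that $\mathbb E\|f\|^2=1$. Since $\mathbb E\|f-H\|^2=O(1/d)$, errors measured against $f$ and $H$ have the same limits.

The energy landscape is $h=f/\sqrt d$. Its ground state and threshold energies are
$$E_0=\lim_{d\to\infty}\max_S h,\qquad E_\infty=2\sqrt{(p-1)/p}.$$
The limit exists and exceeds $E_\infty$ [13, 14]. For $p=3$, $E_0\approx1.657$ and $E_\infty\approx1.633$. The ratio $E_0/E_\infty$ diverges as $p\to\infty$.

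Let $\sigma$ be a fixed Lipschitz function whose $p$-th Hermite coefficient is nonzero. Changing its sign if needed, we take this coefficient positive. For $p=3$, examples are $-\tanh u$ and $(u-1)_+$. Let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$, and let $\psi_k(y)\in\mathcal H_k$ be the function $x\mapsto\sqrt{N_k}\,Q_k(x\cdot y)$. A neuron with direction $y\in S$ is
$$\varphi_y(x)=\sigma(\sqrt d\,x\cdot y),\qquad \varphi_y=\sum_{k\ge0}\sigma_k\psi_k(y).$$
Here $\sum_k\sigma_k^2$ is bounded and $\sigma_p$ has a positive limit. A *centered* neuron is obtained by setting $\sigma_k=0$ for $k<p$. For $p=3$ this subtracts a polynomial of degree at most two from the activation.

We write the network and its loss as
$$f_n=\frac Bn\sum_{i=1}^nw_i\varphi_{y_i},\qquad \ell=\tfrac12\|f-f_n\|^2,\qquad B=\frac1{\sigma_p\delta},\qquad\delta=\sqrt{d/N}.\tag{1}$$
The factor $B\asymp d^{(p-1)/2}$ fixes the unit of the output weights. To a function $u$ we associate the potential
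$$U_u(y)=B\langle u,\varphi_y\rangle .$$
With this choice of unit, $U_f=h$: the one-body potential of a neuron is the spin glass itself.

**Proposition 2.1 (Optimal error)** *Fix $\gamma>0$. For centered or uncentered neurons, let*
$$\mathcal E_n(\gamma)=\inf\Big\{\|f-f_n\|:\ \frac1n\sum_i|w_i|\le\gamma,\ y_i\in S\Big\}.$$
*If $n/d^{p-1}\to\infty$, then*
$$\mathcal E_n(\gamma)\to(1-\gamma E_0)_+\qquad\text{in probability}.\tag{2}$$
*For centered neurons, the same limit is reached with all $w_i=\gamma$. If instead $n\log d/d^{p-1}\to0$, then $\mathcal E_n(\gamma)\to1$ in probability.*

The proof is in Sec. S3. The mean absolute output weight needed to fit the target, its approximate Barron norm, is thus asymptotically $B/E_0$. Feature learning is necessary at this scale, because $e^{o(d)}$ random directions all have energy $o(1)$.

## 3 Gradient descent and stochastic gradient descent

In this section the neurons are centered. Fix $0<\gamma_0\le\gamma$, and let $\operatorname{clip}$ be the projection onto $[\gamma_0,\gamma]$. Let $\Pi_y$ be the projection onto $y^\perp$, let $\nabla$ be the spherical gradient, and set
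$$\operatorname{Ret}(y,v)=\frac{y+\Pi_yv}{|y+\Pi_yv|}.$$

Start from independent uniform directions $Y_i^0$ and weights $W_i^0=\gamma_0$. At step $t$, draw $P$ fresh uniform inputs $x_a$ and form
$$\widehat U^t(y)=\frac BP\sum_{a=1}^P\big(f(x_a)-f_n^t(x_a)\big)\varphi_y(x_a),$$
where $f_n^t$ is the current network. We allow $P=\infty$, meaning $\widehat U^t=U_{f-f_n^t}$. Projected stochastic gradient descent on $n\ell$ is
$$\begin{aligned}
Y_i^{t+1}&=\operatorname{Ret}\big(Y_i^t,\ \eta W_i^t\nabla\widehat U^t(Y_i^t)+s\,\xi_i^t/\sqrt d\big),\\
W_i^{t+1}&=\operatorname{clip}\big(W_i^t+\eta\,\widehat U^t(Y_i^t)\big).
\end{aligned}\tag{3}$$
The $\xi_i^t$ are independent standard Gaussian vectors. The parameter $s\ge0$ is the strength of the injected noise.

### 3.1 Law of large numbers

The limiting dynamics has one spin $y_t\in S$ and deterministic scalars $w_t,e_t,a_t$. Starting from uniform $y_0$ and $w_0=\gamma_0$, define
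$$\begin{aligned}
y_{t+1}&=\operatorname{Ret}\big(y_t,\ \eta w_t(1-a_t)\nabla h(y_t)+s\,\xi_t/\sqrt d\big),& e_t&=\mathbb E\,h(y_t),\\
w_{t+1}&=\operatorname{clip}\big(w_t+\eta(1-a_t)e_t\big),& a_t&=w_te_t .
\end{aligned}\tag{4}$$
The expectation includes the target. This process does not involve $n$, $P$ or the activation.

**Proposition 3.1 (LLN in high dimension)** *There is $\eta_0=\eta_0(p,\gamma)>0$ with the following property. Fix $0<\eta\le\eta_0$, $s\ge0$, $T\in\mathbb N$ and $\varepsilon>0$, and let $n,P\ge d^{3p}$. With probability tending to one,*
$$\max_{t\le T}\|f_n^t-a_tf\|\le d^{-1/2+\varepsilon}.\tag{5}$$
*Moreover, with probability tending to one, all but $O(nd^{-p})$ neurons remain within $d^{-1/2+\varepsilon}$, up to time $T$, of the copies of $(y_t,w_t)$ that share their initial direction and noise.*

There is no upper limit on the width. The proof, in Secs. S4 and S5, regards the average of many replicas as a function of the Gaussian target. Rotational symmetry forces the linear part of this function to be a multiple of $f$. We show that the nonlinear part is negligible, because two replicas are almost orthogonal and so probe almost independent parts of the disorder. This is where $p\ge3$ is used.

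### 3.2 Asymptotic error

**Proposition 3.2 (Asymptotic error)** *Let $\eta,n,P$ be as in Proposition 3.1, and fix $\varepsilon>0$.*

*(i) For every fixed $s\ge0$ and $T$, with probability tending to one,*
$$\min_{t\le T}\|f-f_n^t\|\ge(1-\gamma E_\infty)_+-\varepsilon .$$

*(ii) For every sufficiently small $s>0$ and then every sufficiently large $T$, both independent of $d$, with probability tending to one,*
$$\min_{t\le T}\|f-f_n^t\|\le(1-\gamma E_\infty)_++\varepsilon .$$

The proof is in Sec. S6. By Proposition 2.1, the optimum over the parameter set used in (3) is given by (2). There are therefore three regimes:

| Weight budget | Smallest possible error | Error reached by training |
|---|---|---|
| $\gamma<1/E_0$ | $1-\gamma E_0$ | $1-\gamma E_\infty$ |
| $1/E_0\le\gamma<1/E_\infty$ | $0$ | $1-\gamma E_\infty$ |
| $\gamma\ge1/E_\infty$ | $0$ | $0$ |

At $\gamma=1/E_0$, the trained error is $1-E_\infty/E_0$. This is about $0.014$ for $p=3$, and it tends to one as $p$ grows. For large $p$, training thus recovers almost none of a target that the same network can represent with vanishing error.

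## 4 Layerwise training and scaling with the width

We now allow uncentered neurons and optimize the output layer exactly. First, evolve each direction independently, from a uniform start, by
$$y_{t+1}=\operatorname{Ret}\big(y_t,\ \eta b_t\nabla h(y_t)+s\,\xi_t/\sqrt d\big).\tag{6}$$
Use $b_t\equiv1$, $b_t\equiv-1$ and $b_t\equiv0$ for one third of the neurons each. This is the gradient dynamics with only the one-body term retained. Then freeze the directions at step $t$ and minimize $\|f-f_n\|$ subject to $\frac1n\sum|w_i|\le\gamma$. Call the value of this convex problem $\mathcal E_n^t(\gamma)$.

**Proposition 4.1 (Error scaling with width)** *Fix $\gamma,\varepsilon>0$. Each inequality below holds with probability tending to one.*

*(i) There are fixed $\eta,s,T$ and deterministic times $t=t(d)\le T$ such that $\mathcal E_n^t(\gamma)\le(1-\gamma E_\infty)_++\varepsilon$ whenever $n/d^{p-1}\to\infty$.*

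*(ii) For all fixed $\eta,s,T$, there is $c>0$ such that $\min_{t\le T}\mathcal E_n^t(\gamma)\ge(1-\gamma E_\infty)_+-\varepsilon$ whenever $n\le e^{cd}$.*

*(iii) There is $C$ such that $\mathcal E_n^t(\gamma)\le(1-\gamma E_0)_++\varepsilon$ for any fixed $t$ whenever $n\ge e^{Cd}$.*

The proof is in Sec. S7. By Proposition 2.1, the width in (i) is optimal up to a logarithm.

## 5 Conclusions and outlook

For the $p$-spin target, the neurons of a wide network evolve as replicas of a spin glass. With enough weight, they fit the target in a number of steps independent of both width and dimension, in agreement with the picture proposed in [1]. Near the smallest admissible weight, they inherit the threshold of the spin glass even though the mean-field loss is convex.

Three questions are not settled here. The first is whether the barrier persists for polynomially many steps. The second is whether noiseless descent attains it, which [16] also leaves open for a single spin. The third is whether Proposition 3.1 extends to widths near $d^{p-1}$ and, with smaller steps, to uncentered neurons.

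---

# Supplementary Material

Constants $c,C$ may depend on fixed parameters, but never on $d,n,P$. Tensor norms are Frobenius norms unless specified. An event has *overwhelming probability* if its complement has probability $O(d^{-K})$ for every $K$. We write $X\prec Y$ if $\mathbb P(X\le d^\varepsilon Y)\to1$ for every $\varepsilon>0$.

## S1 Preliminaries

### S1.1 Spherical harmonics

We use the following standard identities [24]. For $u\in\mathcal H_k$,
$$\langle\psi_k(y),\psi_k(y')\rangle=Q_k(y\cdot y'),\qquad\langle u,\psi_k(y)\rangle=\frac{u(y)}{\sqrt{N_k}},\qquad\int_S\psi_k(y)u(y)\,dy=\frac u{\sqrt{N_k}}.$$
Laplace's formula is $Q_k(r)=\mathbb E(r+i\sqrt{1-r^2}\,Z)^k$, where $Z$ is a coordinate of a uniform point on $S^{d-2}$. Also, $Q_k'(1)=k(k+d-2)/(d-1)$, and $Q_k'/Q_k'(1)$ is the polynomial $Q_{k-1}$ for dimension $d+2$.

For fixed $k$, Laplace's formula shows that the coefficient of $r^{k-2l}$ in $Q_k$ is $O(d^{-l})$, and that the leading coefficient is $1+O(1/d)$. The complex number in the formula has squared modulus at most $\min(1,r^2+Z^2)$. Hence
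$$|Q_p^{(j)}(r)|\le C(|r|+d^{-1/2})^{p-j}\qquad(j=1,2),\tag{S1}$$
$$|Q_k(r)|+|Q_k'(r)|/Q_k'(1)\le C(r^{2p}+d^{-p})\qquad\text{uniformly in }k>2p.\tag{S2}$$

Write $r^k=\sum_{l\le k}\alpha_{kl}Q_l(r)$. The coefficients are nonnegative, sum to one, and satisfy $\alpha_{kk}=1-O(1/d)$. The map
$$y^{\otimes k}\mapsto\sum_l\sqrt{\alpha_{kl}}\,\psi_l(y)\tag{S3}$$
preserves inner products, so it extends to a linear isometry on symmetric tensors. It sends the traceless tensors onto $\mathcal H_k$.

Since $\sigma$ is Lipschitz, $\|\varphi_y-\varphi_{y'}\|\le C|y-y'|$. Letting $y'\to y$ and applying Fatou's lemma gives
$$\sum_k\sigma_k^2\big(1+Q_k'(1)\big)\le C.\tag{S4}$$

### S1.2 The landscape

Let $M=\max_S|h|$. We use three known results.

**(F1)** [13, 14] Both $\max h$ and $M$ tend to $E_0$ in probability and in mean. By Gaussian concentration, $M$ has bounded moments, and $M\le C$ with probability at least $1-e^{-cd}$.

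**(F2)** ([16, proof of Lemma 1.3], based on [18, Lemma 3].) For each $\varepsilon>0$ there is $\kappa>0$ such that the following holds with probability at least $1-e^{-cd}$. At every $y$ with $h(y)\le E_\infty-\varepsilon$, the Riemannian Hessian of $h$ has at least $\kappa d$ eigenvalues that are at least $\kappa$.

**(F3)** [17, Theorem 1 and Corollary 1.8] For each $L,\varepsilon>0$ there is $c>0$ such that, for large $d$, every $(L/\sqrt d)$-Lipschitz map $g\mapsto y(g)$ into the unit ball satisfies
$$\mathbb P\big(|H(y(g))|/\sqrt d\ge E_\infty+\varepsilon\big)\le e^{-cd}.$$
The absolute value follows by also applying the result to $-g$.

The cited forms of (F1) and (F2) concern $H/\sqrt d$. To transfer them to $h$, note that $f-H$ has covariance $\sum_{l\le p}\beta_lQ_l$, with $\beta_l\geq0$ and $\sum\beta_l=O(1/d)$. Its increments have variance at most $C|y-y'|^2/d$, so Sudakov–Fernique gives $\mathbb E\max|f-H|\le C$. Gaussian concentration and Bernstein's inequality on great circles then give, for every $\varepsilon>0$,
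$$\mathbb P\big(\|h-H/\sqrt d\|_{C^2(S)}>\varepsilon\big)\le e^{-cd}.\tag{S5}$$

The function $h$ extends to a homogeneous polynomial. By polarization, its derivatives on the unit ball have operator norm at most $CM$. In particular,
$$|h(\operatorname{Ret}(y,v))-h(y)-\nabla h(y)\cdot v|\le CM|v|^2.\tag{S6}$$
The map $\operatorname{Ret}$ is $1$-Lipschitz in $v$ and $(1+2|v|)$-Lipschitz in $y$. Finally, $\sqrt Nf$ is a standard Gaussian vector in $\mathcal H_p$, so $|\|f\|^2-1|\prec N^{-1/2}$.

## S2 Reconstructing the target from replicas

An *ensemble* is a measurable family of probability measures $\nu_f$ on $S$ that is equivariant under $O(d)$. Its energy and moments are
$$e=\mathbb E\int h\,d\nu_f,\qquad m_k=\int y^{\otimes k}\,d\nu_f,\qquad\mu_k=\int\psi_k(y)\,d\nu_f .$$
A superscript $(j)$ denotes the component of degree $j$ in the Hermite expansion with respect to $\sqrt Nf$. We call the ensemble *diffuse* if, for all fixed $k,J\ge0$,
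$$\sum_{j\ge J}\mathbb E\|m_k^{(j)}\|^2\le d^{-k/2-J(p-2)/2+o(1)}.\tag{S7}$$
Put $\hat\mu_k=\mu_k-\mathbf 1_{k=p}\,\delta ef$, and write $F^{\rm odd}(f)=(F(f)-F(-f))/2$.

**Lemma S2.1** *For a diffuse ensemble and each fixed $k\ge1$,*
$$\mathbb E\|\hat\mu_k\|^2\le d^{-k/2-(p-2)+o(1)},\qquad\mathbb E\|\hat\mu_k^{\rm odd}\|^2\le d^{-k/2-3(p-2)/2+o(1)}.\tag{S8}$$
*Moreover,*
$$\mathbb E\Big\|B\sum_{k\ge p}\sigma_k\mu_k-ef\Big\|^2\le d^{-1+o(1)}.\tag{S9}$$

*Proof.* By (S3), $\mu_k$ is the image of $m_k$ under a linear map of bounded norm. Its mean is a rotation-invariant element of $\mathcal H_k$, and is therefore zero.

The component $\mu_k^{(1)}$ is an equivariant linear map $\mathcal H_p\to\mathcal H_k$. These representations are absolutely irreducible and pairwise inequivalent. Thus $\mu_k^{(1)}=0$ for $k\ne p$, and $\mu_p^{(1)}=\lambda f$ with
$$\lambda=\mathbb E\langle\mu_p,f\rangle=N^{-1/2}\,\mathbb E\int f\,d\nu_f=\delta e.$$
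So $\hat\mu_k$ contains only degrees $j\ge2$, and its odd part only degrees $j\ge3$. This proves (S8).

We next show that $\sup_{k\ge p}\mathbb E\|\hat\mu_k\|^2\le d^{-p+o(1)}$. For $4\le k\le2p$, this is the first bound in (S8). For $k=p=3$, equivariance under $-I$ shows that $\mu_3$ is odd in $f$, so the second bound applies. For $k>2p$, (S2) and (S7) give
$$\mathbb E\|\mu_k\|^2=\mathbb E\iint Q_k(y\cdot y')\,d\nu_f\,d\nu_f\le C\big(\mathbb E\|m_{2p}\|^2+d^{-p}\big)\le d^{-p+o(1)}.$$
Since $B\sigma_p\delta=1$, the left side of (S9) equals $B^2\sum_{k\ge p}\sigma_k^2\,\mathbb E\|\hat\mu_k\|^2$. The bound follows from $B^2\le Cd^{p-1}$. ∎

**Lemma S2.2** *Let $\nu$ be diffuse, with energy $e$ bounded below by a positive constant, and let $n/d^{p-1}\to\infty$. Given $f$, draw independently $n/3$ directions from each of $\nu_f$, $\nu_{-f}$ and the uniform measure. For centered or uncentered neurons with these directions, the minimum of $\|f-f_n\|$ subject to $\frac1n\sum|w_i|\le\gamma$ is at most $(1-\gamma e)_++o(1)$ in probability.*

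*Proof.* Let $v=\sum_{k<p}\sqrt{N_k}\,\mu_k^{\rm odd}$, noting that $\mu_0^{\rm odd}=0$. By (S8),
$$\mathbb E\|v\|^2\le d^{(p-1)/2-3(p-2)/2+o(1)}\to0.$$
Take $a=(\min(1,\gamma e)-\varepsilon)_+$. Give the three groups the respective weights
$$\frac{3a}{2e},\qquad-\frac{3a}{2e},\qquad-\frac{3a}e\,v(y_i).$$
Then $\frac1n\sum|w_i|=a/e+o(1)$ in probability, so the constraint holds with probability tending to one.

In conditional expectation, the third group cancels all degrees below $p$:
$$\mathbb E[f_n\mid f]=\frac ae\,B\sum_{k\ge p}\sigma_k\mu_k^{\rm odd}.$$
Taking odd parts is a contraction in mean square. Hence (S9) and conditional independence give
$$\mathbb E\|f_n-af\|^2\le d^{-1+o(1)}+Cd^{p-1}/n.$$
Since $\varepsilon>0$ is arbitrary, the lemma follows. ∎

## S3 Optimal error

**Lemma S3.1** *For every $\varepsilon>0$ there is a diffuse ensemble with $e\ge E_0-\varepsilon$ for large $d$. With probability tending to one, its density is bounded by $e^{Cd}$.*

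*Proof.* Fix $\beta>0$ and $z\in(0,1)$. Let $g'=zg+\sqrt{1-z^2}\,g''$, where $g''$ is an independent copy of $g$. Let $H'$ and $h'$ be the corresponding fields. Write $\langle\cdot\rangle_\beta$ for averages under the Gibbs measure with density proportional to $\exp(\beta\sqrt d\,H')$. Define $\nu_f$ to be the conditional expectation of this measure given $f$.

Its density is at most $\mathbb E[\exp(2\beta\sqrt d\max|H'|)\mid f]$. Gaussian concentration and Markov's inequality give the density bound.

*Energy.* Nonnegativity of relative entropy gives
$$\beta\sqrt d\,\langle H'\rangle_\beta\ge\log\int_S e^{\beta\sqrt dH'}.$$
Restrict the integral to a cap of small radius $r$ about a maximizer. The cap has measure at least $(cr)^d$, so
$$\frac{\langle H'\rangle_\beta}{\sqrt d}\ge\frac{\max H'-pr\max|H'|}{\sqrt d}+\frac{\log(cr)}\beta.$$
Since $\mathbb E[h\mid g']=zh'$, we have $e=z\,\mathbb E\langle h'\rangle_\beta$. Choose $r$ small, then $\beta$ large and $z$ close to one. The estimates of Sec. S1.2 give $e\ge E_0-\varepsilon$.

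*Diffuseness.* For an index sequence $I$, let $y_I$ be the corresponding product of coordinates. Fix $I\in[d]^k$ and put $F(g')=\langle y_I\rangle_\beta$. The squared norm of the degree $j$ Hermite component of $F$ is
$$\frac1{j!}\sum_{I_1,\dots,I_j\in[d]^p}\big(\mathbb E\,\partial_{I_1}\cdots\partial_{I_j}F\big)^2.$$
Each derivative is $(\beta\sqrt d)^j$ times the joint Gibbs cumulant of $y_I,y_{I_1},\dots,y_{I_j}$.

Let $q=k+pj$. By invariance under coordinate sign changes, the expected cumulant vanishes unless every index occurs an even number of times in $(I,I_1,\dots,I_j)$. At most $(qd)^{q/2}$ sequences have this property.

The cumulant is a linear combination of products of Gibbs moments, and the absolute values of its coefficients sum to at most $(j+1)^{2(j+1)}$. Each product contains $q$ coordinate factors $y_i$. By Hölder's inequality it is at most $\prod\langle|y_i|^q\rangle_\beta^{1/q}$, with the product taken over those factors. The disorder-averaged Gibbs measure is uniform, so a second application of Hölder bounds the expectation of this product by $\int_S|y_1|^q\le(q/d)^{q/2}$.

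Conditioning on $f$ preserves Hermite degree and multiplies the norm in degree $j$ by at most $z^j$. Summing over $I$, we obtain
$$\mathbb E\|m_k^{(j)}\|^2\le\beta^{2j}(j+1)^{4(j+1)}q^{3q/2}\,d^{-k/2-j(p-2)/2}.$$
For $j\le\log^2d$, the prefactor is at most $(\log d)^{C(j+1)}$. Since $p\geq3$, the terms with $J\le j\le\log^2d$ are dominated by a geometric series whose sum has the size required in (S7). The remaining terms sum to at most $z^{2\log^2d}$, because $\|\langle y^{\otimes k}\rangle_\beta\|\le1$. This is smaller than every power of $1/d$. ∎

**Proof of Proposition 2.1.** Since $\langle f,f_n\rangle=\frac1n\sum w_ih(y_i)$, every admissible network satisfies
$$\|f-f_n\|\ge\|f\|-\gamma\max_i|h(y_i)|/\|f\|.\tag{S10}$$
Together with (F1), this gives the lower bound in (2). Lemmas S2.2 and S3.1 give the upper bound.

For centered neurons with all $w_i=\gamma$, sample the directions from $\lambda\nu_f+(1-\lambda)\,dy$, where $\nu$ is the ensemble of Lemma S3.1 and $\lambda=\min(1,1/(\gamma e))$. A centered neuron has mean zero under $dy$. By (S9) and the variance bound $CB^2/n$, we have $\|f_n-\min(1,\gamma e)f\|\to0$ in probability.

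Finally, suppose $n\log d=o(d^{p-1})$. Discretizing the parameters gives a deterministic $1/d$-net of the admissible networks with at most $\exp(Cnd\log d)$ elements. For an element $u$ with $\|u\|\le3$, the Gaussian variable $\langle f,u\rangle$ has variance at most $9/N$. The maximum of these variables is $O(\sqrt{nd\log d/N})=o(1)$ in probability. Elements with $\|u\|>3$ are at distance at least $2-o(1)$ from $f$. Hence every admissible network has error at least $1-o(1)$. The zero network has error $1+o(1)$. ∎

## S4 Gradient descent produces a diffuse ensemble

**Lemma S4.1** *Fix $t$ and $\eta>0$. In (6), let $s>0$ and $b_0,\dots,b_{t-1}$ be deterministic and bounded, possibly depending on $d$, with $s^2+b_l^2\ge c$ for each $l$. Then the conditional law of $y_t$ given $f$ is a diffuse ensemble.*

*Proof.* Equivariance is immediate. Put $\zeta=\sqrt Nf$. The path $\omega=(y_0,\dots,y_t)$ determines the tangent vectors
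$$o_l=\eta b_l\nabla f(y_l)+s\Pi_{y_l}\xi_l,\qquad l<t,$$
through $y_{l+1}=\operatorname{Ret}(y_l,o_l/\sqrt d)$. They lie in $V=\operatorname{span}(y_0,\dots,y_t)$.

Let $A$ be the linear map $\zeta\mapsto(\eta b_l\nabla f(y_l))_{l<t}$, with the path held fixed. Multiplying the transition densities shows that the likelihood of $\omega$ is proportional to $\exp(-|o-A\zeta|^2/2s^2)$. Thus the law of $\zeta$ given $\omega$ is the Gaussian posterior of a linear model with fixed design $A$. Write $\Sigma=AA^\top+s^2I$, acting on $\bigoplus_ly_l^\perp$.

With $r=y\cdot y'$, the gradient covariance is
$$\mathbb E\,\nabla f(y)\nabla f(y')^\top=\Pi_y\big[Q_p'(r)I+Q_p''(r)\,y'y^\top\big]\Pi_{y'}.\tag{S11}$$
In particular, $A$ has bounded operator norm.

*Step 1: nondegeneracy.* We claim that, with overwhelming probability,
$$\operatorname{Gram}(y_0,\dots,y_t)\succeq cI,\qquad\Sigma\succeq cI,\qquad|o|\le C\sqrt d.\tag{S12}$$
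The last bound follows from (F1).

Suppose the Gram matrix of fixed points $y_0,\dots,y_l$ is bounded below, and take $v_m\perp y_m$. The variance of $\sum_{m\le l}v_m\cdot\nabla H(y_m)$ is the squared norm of
$$p\sum_m\operatorname{Sym}\big(v_m\otimes y_m^{\otimes(p-1)}\big).$$
Let $y_m^*$ be the dual basis of the span. These vectors have bounded norms. Since $p\ge3$, contracting the tensor with $(y_m^*)^{\otimes(p-1)}$ leaves $v_m$ plus a multiple of $y_m$. The variance is therefore at least $c\sum|v_m|^2$.

The same bound holds for $f$, by (S11) and because $Q_p(r)-r^p$ has coefficients $O(1/d)$. As $s^2+b_m^2\ge c$, the principal submatrix of $\Sigma$ formed by blocks $0,\dots,l$ is bounded below.

Given $y_0,\dots,y_l$, the vector $o_l$ is Gaussian, and its covariance is a Schur complement of this submatrix. That covariance is at least $cI$ on $y_l^\perp$. With overwhelming probability, $o_l$ is therefore at distance at least $c\sqrt d$ from the span of the preceding points. Then $y_{l+1}$ is at distance at least $c$ from that span. Induction proves (S12).

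*Step 2: two replicas are almost orthogonal.* Use primes for a second path. Fix a small $\varepsilon>0$ and put $\varrho=d^{-1/2+\varepsilon}$. Let $\mathcal O$ be the set of pairs of paths that both satisfy (S12) and for which
$$|v\cdot v'|\le\varrho|v||v'|\qquad\text{for all }v\in V,\ v'\in V'.$$
Under (S12), it suffices to have $\max_{l,m}|y_l\cdot y'_m|\le Cd^{-1/2+\varepsilon/2}$. If the paths use independent targets, each $y_l$ is uniform and independent of $\omega'$. Then $\mathcal O$ has overwhelming probability.

We show the same for independent runs on a common target. Given $\omega'$, Gaussian conditioning allows us to write
$$\zeta=\tilde\zeta+A'^\top v,\qquad v=\Sigma'^{-1}(o'-A'\tilde\zeta-s\tilde\xi),$$
where, conditionally on $\omega'$, the vectors $\tilde\zeta$ and $\tilde\xi$ are independent standard Gaussians. With overwhelming probability, $|v|\le C\sqrt d$. The field $\tilde f=\tilde\zeta/\sqrt N$ is independent of $\omega'$, and
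$$f(y)-\tilde f(y)=\sum_m\eta b_m\,Q_p'(y\cdot y'_m)\,(y\cdot v_m).$$
By (S1) and $p\ge3$,
$$|\nabla h(y)-\nabla\tilde h(y)|\le C\big(\max_m|y\cdot y'_m|+d^{-1/2}\big).\tag{S13}$$

Run a path $\tilde y_l$ on $\tilde f$ with the same initial point and noise as $y_l$. It is independent of $\omega'$, so its overlaps with $\omega'$ are at most $d^{-1/2+\varepsilon/2}$ with overwhelming probability. When also $M\le C$ and all $|\xi_l|\le2\sqrt d$, (S13) gives
$$|y_{l+1}-\tilde y_{l+1}|\le C|y_l-\tilde y_l|+Cd^{-1/2+\varepsilon/2}.$$
Hence $\mathcal O$ has overwhelming probability for a common target as well.

*Step 3: expansion of the likelihood ratio.* Let $\mathcal P$ be the law of $\omega$. Let $L_\omega(\zeta)$ be the posterior density relative to the standard Gaussian measure. It is a bounded function of $\zeta$, and
$$m_k=\int y_t^{\otimes k}L_\omega\,d\mathcal P.$$
Define
$$\Lambda_j(\omega,\omega')=\mathbb E_\zeta\big[L_\omega^{(j)}L_{\omega'}^{(j)}\big],\qquad\Lambda(z)=\sum_jz^j\Lambda_j\quad(|z|\le1).$$
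Then $\Lambda(1)\,\mathcal P\otimes\mathcal P$ is the law of two runs on a common target, and
$$\sum_{j\ge J}\mathbb E\|m_k^{(j)}\|^2=\iint(y_t\cdot y_t')^k\Big(\Lambda(1)-\sum_{j<J}\Lambda_j\Big)\,d\mathcal P\,d\mathcal P.\tag{S14}$$

Each Hermite coefficient of $L_\omega$ is the conditional expectation of a normalized Hermite polynomial. There are at most $N^j$ of degree $j$, so $\iint\Lambda_j^2\,d\mathcal P\,d\mathcal P\le N^{2j}$. By Step 2 and Cauchy–Schwarz, the contribution of $\mathcal O^c$ to (S14) is smaller than every power of $1/d$.

For real $z\in[-1,1]$, Mehler's formula gives $\Lambda(z)=\mathbb E\,L_\omega(\zeta)L_{\omega'}(\zeta')$, where $\zeta$ and $\zeta'$ have correlation $z$. This is the centered Gaussian density at $(o,o')$ with covariance
$$\begin{pmatrix}\Sigma&zAA'^\top\\zA'A^\top&\Sigma'\end{pmatrix},$$
divided by its value at $z=0$.

Let $X$ be the symmetric block matrix with zero diagonal blocks and upper right block $\Sigma^{-1/2}AA'^\top\Sigma'^{-1/2}$. Put $u=(\Sigma^{-1/2}o,\Sigma'^{-1/2}o')$. Then
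$$\log\Lambda(z)=-\tfrac12\log\det(I+zX)+\tfrac z2\,u^\top Xu-\tfrac{z^2}2(Xu)^\top(I+zX)^{-1}Xu.\tag{S15}$$

By (S11), $\Sigma$ preserves $\bigoplus_l(V\cap y_l^\perp)$. On $\mathcal O$, the blocks of $\Sigma^{-1}o$ therefore lie in $V$ and have norm at most $C\sqrt d$. The same holds for the second path. Inserting (S1) in (S11) gives, on $\mathcal O$,
$$\|X\|_{\rm F}\le C(\sqrt d\,\varrho^{p-1}+\varrho^{p-2}),\qquad|Xu|\le C\sqrt d\,\varrho^{p-1},\qquad|u^\top Xu|\le Cd\varrho^p.$$
All three quantities are at most $\theta=Cd\varrho^p$, which tends to zero if $\varepsilon$ is small.

Since $\operatorname{tr}X=0$, the right side of (S15) is analytic and bounded by a constant on the complex disc $|z|\le1/(2\theta)$. Cauchy's estimate yields $|\Lambda_j|\le C(2\theta)^j$. The contribution of $\mathcal O$ to (S14) is thus at most
$$C\varrho^k\theta^J\le Cd^{-k/2-J(p-2)/2+(k+pJ)\varepsilon}.$$
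Since $\varepsilon$ can be arbitrarily small, (S7) follows. ∎

## S5 Law of large numbers

### S5.1 The comparison particles

The spin in (4) follows (6) with $b_t=w_t(1-a_t)$. Since $|e_t|\le\mathbb EM$, we have $|b_t|\le\bar b$ for a constant $\bar b=\bar b(p,\gamma)$. Taking expectations in (S6) and using the update for $w_t$ gives, for $\eta\le1$,
$$|e_{t+1}-e_t|\le C\eta|1-a_t|+Cs^2,\qquad|w_{t+1}-w_t|\le C\eta|1-a_t|.$$
For $\eta\le\eta_0(p,\gamma)$, it follows that
$$|a_{t+1}-a_t|\le\tfrac12|1-a_t|+Cs^2.\tag{S16}$$
As $a_0=0$, when $s=0$ this implies $b_t\ge\gamma_02^{-t}$.

Let $\bar Y_i^t$ follow (6) with these coefficients, initial point $Y_i^0$ and noise vectors $\xi_i^t$. When $s=0$, use noise strength $1/d$ for $\bar Y_i$. By the Lipschitz bounds of Sec. S1.2, this changes the expected energy by $O(1/d)$. It changes a trajectory by $O(1/d)$ whenever $M\le C$ and its noise vectors have norm at most $2\sqrt d$.

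In both cases Lemma S4.1 applies. Given $f$, the $\bar Y_i^t$ are independent samples from a diffuse ensemble $\nu^t$. Put $\bar U_u^t=\int U_u\,d\nu^t$. Because the neurons are centered, (S9) gives
$$\sup_{\|u\|\le1}\big|\bar U_u^t-e_t\langle u,f\rangle\big|\prec d^{-1/2}.\tag{S17}$$

### S5.2 Uniform bounds on the potentials

Let $\mathcal L=\bigoplus_{k=p}^{2p}\mathcal H_k$. For $u\in\mathcal H_k\subset\mathcal L$, (S3) gives
$$U_u(y)=B\langle A_u,y^{\otimes k}\rangle,$$
where $A_u$ is symmetric and traceless, and $\|A_u\|\le C\|u\|$. Use this formula and linearity to extend $U_u$ to $\mathbb R^d$ for $u\in\mathcal L$. Its Euclidean derivatives satisfy $\|D^jU_u\|\le CB\|u\|$ on $S$. At most particles, much better bounds hold.

**Lemma S5.1** *Fix $\varepsilon>0$ and let $n\ge d^{3p}$. With probability tending to one, the following holds simultaneously for all $t\le T$, all unit $u\in\mathcal L$ and all $v\in S$. All but at most $nd^{-p}$ indices $i$ satisfy $|\xi_i^t|\le2\sqrt d$ and*
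$$\begin{gathered}
|U_u(\bar Y_i^t)-\bar U_u^t|\le d^{-1/2+\varepsilon},\qquad|v\cdot\bar Y_i^t|\le d^{-1/2+\varepsilon},\\
\|D^jU_u(\bar Y_i^t)\|\le d^{(j-1)/2+\varepsilon}\qquad(1\le j\le2p).
\end{gathered}\tag{S18}$$

*Proof.* By (S8) and the inequality $p-1\le2(p-2)$, the moments of $\nu^t$ satisfy
$$\|\mu_l\|\prec d^{-\min(l,p-1)/2}\qquad(l\le2p).$$
Condition on a target for which these bounds hold with a factor $d^{\varepsilon/2}$, and for which $M\le C$.

Represent the initial direction as a normalized Gaussian vector. Then $\bar Y=\bar Y_i^t$ is a function of independent Gaussians. For every fixed $m$ and large $d$, the chain rule bounds the operator norm of its Jacobian in $L^m$ by $C_md^{-1/2}$. We use Pisier's Gaussian inequality for Hilbert-valued functions [23]:
$$\mathbb E\|F-\mathbb EF\|^m\le C_m\,\mathbb E\|DF\|_{\rm F}^m.\tag{S19}$$

Fix a unit $u\in\mathcal H_k$ with $p\le k\le2p$. We claim that, for $1\le j\le k$ and every $m$,
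$$\big\|D^jU_u(\bar Y)\big\|_{L^m}\le C_md^{(j-1)/2+\varepsilon/2}.\tag{S20}$$
For $j=k$ this follows from $B\le Cd^{(k-1)/2}$. Suppose it holds for $j+1$.

The mean of $D^jU_u(\bar Y)$ is a constant multiple of $B$ times the contraction of $A_u$ with $m_{k-j}$. Only the traceless part of $m_{k-j}$ contributes, and by (S3) that part has norm at most $\|\mu_{k-j}\|$. Since $\min(k-j,p-1)\ge p-j$, the mean obeys the bound in (S20).

By (S19) and Hölder's inequality, the fluctuation has $L^m$ norm at most $C_md^{-1/2}\|D^{j+1}U_u(\bar Y)\|_{L^{2m}}$. This proves (S20) by downward induction.

One more application of (S19) bounds $U_u(\bar Y)-\bar U_u^t$ in $L^m$ by $C_md^{-1/2+\varepsilon/2}$. The same bound holds for $v\cdot\bar Y$, whose mean has absolute value at most $\|\mu_1\|$. Summing over $k$ extends the estimates to $\mathcal L$. By Markov's inequality, for fixed $u,v,t$ and any fixed $K$, an index violates the noise bound, or (S18) with its right sides halved, with probability at most $d^{-K}$.

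Take a $d^{-p}$-net of the pairs $(u,v)$, with at most $\exp(Cd^{2p}\log d)$ elements. For each element, the probability of at least $nd^{-p}$ violations is at most
$$(3d^{p-K})^{nd^{-p}}\le\exp\big(-(K-p-1)d^{2p}\log d\big).$$
For large $K$, a union bound covers the net and all times. Passing from the net to an arbitrary pair changes the quantities in (S18) by at most $CBd^{-p}=o(d^{-1/2})$. ∎

### S5.3 Proof of Proposition 3.1

Say that a bound holds for *most* $i$ if it fails for at most $Cnd^{-p}$ indices. We prove by induction that
$$|Y_i^t-\bar Y_i^t|+|W_i^t-w_t|\prec d^{-1/2}\qquad\text{for most }i,\tag{S21}$$
and derive (5) along the way. The case $t=0$ is immediate. There are finitely many steps, so the factors $d^\varepsilon$ hidden in $\prec$ can be absorbed. Assume (S21) at time $t$, and write $f_n^t=f^{\mathcal L}+f^>$, with $f^{\mathcal L}\in\mathcal L$ and $f^>\perp\mathcal L$.

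*Degrees up to $2p$.* Let $u\in\mathcal L$ be a unit vector. Expand the polynomial $U_u$ about $\bar Y_i^t$. By (S18) and (S21), for most $i$ the term of order $j\geq1$ is $\prec d^{(j-1)/2}d^{-j/2}$. Expanding the gradient in the same way gives
$$|U_u(Y_i^t)-\bar U_u^t|\prec d^{-1/2},\qquad|\nabla U_u(Y_i^t)|\prec1\qquad\text{for most }i.\tag{S22}$$
These bounds hold simultaneously for all $u$, although the exceptional indices may depend on $u$.

Now $\langle u,f_n^t\rangle=\frac1n\sum_iW_i^tU_u(Y_i^t)$. The exceptional indices contribute at most $CBd^{-p}$. Using (S17) and (S21) for the others, and taking the supremum over $u$, we obtain
$$\|f^{\mathcal L}-a_tf\|\prec d^{-1/2}.\tag{S23}$$

*Higher degrees.* Let $K_>(r)=\sum_{k>2p}\sigma_k^2Q_k(r)$. By (S2) and (S4),
$$|K_>(r)|+|K_>'(r)|\le C(r^{2p}+d^{-p}).$$
For every $y$, (S18) and (S21) give $|y\cdot Y_i^t|\prec d^{-1/2}$ for most $i$. Since
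$$U_{f^>}(y)=\frac{B^2}n\sum_iW_i^tK_>(y\cdot Y_i^t),$$
it follows that
$$\sup_y\big(|U_{f^>}(y)|+|\nabla U_{f^>}(y)|\big)\prec B^2d^{-p}\le C/d.\tag{S24}$$
In particular, $\|f^>\|^2=\frac1n\sum_iW_i^tU_{f^>}(Y_i^t)\prec1/d$. Together with (S23), this proves (5) at time $t$.

*The forces.* Put $u=a_tf-f^{\mathcal L}$. Then
$$U_{f-f_n^t}=(1-a_t)h+U_u-U_{f^>}.$$
By (S17) and (S22)–(S24), the last two terms and their gradients are $\prec d^{-1/2}$ at most $Y_i^t$. Applying (S17) and (S22) to $f/\|f\|$ also gives $|h(Y_i^t)-e_t|\prec d^{-1/2}$ for most $i$.

*The batch.* A centered neuron satisfies $|\varphi_y(x)|+|\nabla_y\varphi_y(x)|\le Cd^{(p-1)/2}$ for almost every $x$. Conditionally on the past, $\widehat U^t(Y_i^t)$ and its gradient are unbiased, with total variance at most
$$CB^2d^{p-1}\|f-f_n^t\|^2/P\le Cd^{-p-2}\|f-f_n^t\|^2.$$
By (5) at time $t$, the residual is bounded with probability tending to one. On that event, the conditional expected fraction of indices with sampling error above $d^{-1/2}$ is $O(d^{-p-1})$. By Markov's inequality, that fraction is at most $d^{-p}$ with probability tending to one.

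We conclude that, for most $i$,
$$\big|\widehat U^t(Y_i^t)-(1-a_t)e_t\big|+\big|W_i^t\nabla\widehat U^t(Y_i^t)-b_t\nabla h(\bar Y_i^t)\big|\prec d^{-1/2}.$$
The Lipschitz bounds for $\operatorname{Ret}$ and $\operatorname{clip}$ give (S21) at time $t+1$. ∎

## S6 Asymptotic error

**Lemma S6.1** *Consider (6) with deterministic bounded coefficients. For fixed $\eta,s,T,\varepsilon$, there is $c>0$ such that, for large $d$,*
$$\mathbb P\Big(\max_{t\le T}|h(y_t)|>E_\infty+\varepsilon\Big)\le e^{-cd}.$$

*Proof.* Fix $y_0$ and noise vectors of norm at most $2\sqrt d$. The remaining noise vectors have exponentially small probability. Each $f(y)$ is a linear functional of $g$ with norm one, so changing $g$ to $g'$ changes $\nabla h$ by at most $p|g-g'|/\sqrt d$.

By induction, $g\mapsto y_t$ is $(C/\sqrt d)$-Lipschitz on $\{M\le C\}$. Extend it by Kirszbraun's theorem and project onto the unit ball. The conclusion follows from (F1), (F3) and (S5). ∎

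The next lemma uses the mechanism of [16]: below the threshold, the Hessian amplifies the injected noise.

**Lemma S6.2** *Given $\bar b$, fix a sufficiently small $\eta>0$, and let $0<\varepsilon<1$. For all sufficiently small $s>0$, then all sufficiently large $T$, and then all large $d$, the following holds for (6) with deterministic coefficients. If $\varepsilon\le b_t\le\bar b$ for all $t<T$, then $\mathbb Eh(y_t)\ge E_\infty-\varepsilon$ for all but at most $\varepsilon T$ times $t<T$.*

*Proof.* Let $\mathcal G$ be the event that $M\le C$ and that (F2) holds at level $E_\infty-\varepsilon/2$, with constant $\kappa$. Put $G_t=\mathbb E[|\nabla h(y_t)|^2;\mathcal G]$. If $\eta\bar b$ is below a constant depending only on $p$, then (S6) gives
$$\mathbb E[h(y_{t+1})-h(y_t);\mathcal G]\ge\tfrac12\eta\varepsilon G_t-Cs^2.$$
Summing over $t$, we obtain for $T\ge s^{-2}$
$$\frac1T\sum_{t<T}G_t\le C_1s^2,\tag{S25}$$
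where $C_1$ does not depend on $s$ or $T$.

Suppose that $\mathbb Eh(y_t)<E_\infty-\varepsilon$ at more than $\varepsilon T$ times. By (S25), at least $3\varepsilon T/4$ of them also satisfy $G_t\le4C_1s^2/\varepsilon$. Fix such a time.

The field is bounded on $\mathcal G$, and $\mathbb E[M;\mathcal G^c]\to0$. Hence the event $\mathcal G\cap\{h(y_t)\le E_\infty-\varepsilon/2\}$ has probability at least $2c_1$, for some $c_1>0$ depending only on $p,\varepsilon$. Put $R^2=4C_1/(\varepsilon c_1)$. By Markov's inequality,
$$\mathcal A_t=\mathcal G\cap\{h(y_t)\le E_\infty-\varepsilon/2,\ |\nabla h(y_t)|\le Rs\}$$
has probability at least $c_1$.

Choose an integer $L$, independent of $s$, such that
$$\Gamma:=\kappa^3(1+\eta\varepsilon\kappa)^{2(L-1)}>\frac{8C_1}{\varepsilon c_1}.$$
Suppose $t+L<T$, and condition on the target and on a history in $\mathcal A_t$. Let $\mathsf H$ be the Riemannian Hessian at $y_t$, extended by zero in the normal direction.

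If the next $L$ noise vectors have norm at most $2\sqrt d$, induction gives $|y_{t+j}-y_t|\le C_Ls$ for $j\le L$. Taylor expansion then shows that $v_j=\nabla h(y_{t+j})$ satisfies
$$v_{j+1}=(I+\eta b_{t+j}\mathsf H)v_j+\frac s{\sqrt d}\,\mathsf H\xi_{t+j}+O_L(s^2).$$
Let $\tilde v_j$ solve this recursion without the remainder, from the same initial value. Its dependence on $\xi_t$ alone gives the conditional bound
$$\mathbb E|\tilde v_L|^2\ge\frac{s^2}d\operatorname{tr}\Big[\mathsf H^2\prod_{j=1}^{L-1}(I+\eta b_{t+j}\mathsf H)^2\Big]\ge\Gamma s^2.$$
On the stated event for the noise, $|v_L-\tilde v_L|\le C_Ls^2$, and its complement has exponentially small probability. For small $s$ and large $d$, the conditional mean of $|v_L|^2$ is therefore at least $\Gamma s^2/4$. Hence $G_{t+L}\ge c_1\Gamma s^2/4$.

If $T\ge4L/\varepsilon$, this holds for at least $\varepsilon T/2$ times. The left side of (S25) is then at least $\varepsilon c_1\Gamma s^2/8>C_1s^2$, a contradiction. ∎

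**Proof of Proposition 3.2.** We take $\eta_0$ small enough for both (S16) and Lemma S6.2. By Proposition 3.1,
$$\|f-f_n^t\|=|1-a_t|+o(1)\qquad\text{in probability}.$$
Lemma S6.1 and the moment bounds on $M$ give $|e_t|\le E_\infty+o(1)$. Since $a_t=w_te_t$ and $w_t\le\gamma$, this proves (i).

For (ii), take $\varepsilon<1/2$. Suppose first that $1-a_t<\varepsilon$ for some $t<T$. At the first such time, (S16) gives $1-a_t\ge\varepsilon/2-Cs^2\ge0$ for small $s$. Thus $|1-a_t|\le\varepsilon$.

Otherwise $1-a_t\ge\varepsilon$ for all $t<T$. Put $L_1=\lceil\gamma/(\eta\varepsilon)\rceil+1$, and apply Lemma S6.2 with tolerance $\min(\varepsilon,\gamma_0\varepsilon,1/(2L_1))$. For large $T$, there are $L_1$ consecutive times at which $e_t\ge E_\infty-\varepsilon\ge1$. At each of them, $w_t$ increases by at least $\eta\varepsilon$ or reaches $\gamma$. At the last one, $w_t=\gamma$, and so
$$0<1-a_t\le1-\gamma E_\infty+\gamma\varepsilon.$$
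Rescaling $\varepsilon$ proves (ii). ∎

## S7 Error scaling with width

**Proof of Proposition 4.1.** For (i), apply Lemma S6.2 with $b_t\equiv1$. For any $\varepsilon'>0$, it gives fixed $\eta,s,T$ and a deterministic $t\le T$ at which the conditional law $\nu_f$ of $y_t$ has energy at least $E_\infty-\varepsilon'$. This ensemble is diffuse by Lemma S4.1. The three groups of neurons have conditional laws $\nu_f$, $\nu_{-f}$ and the uniform measure. Lemma S2.2 gives the claim.

For (ii), apply Lemma S6.1 with tolerance $\varepsilon/(2\gamma)$. If $c$ is small enough, a union bound shows that all $n\le e^{cd}$ neurons satisfy $|h|\le E_\infty+\varepsilon/(2\gamma)$ up to time $T$, with probability tending to one. The claim follows from (S10).

For (iii), take the ensemble of Lemma S3.1, with energy sufficiently close to $E_0$. With probability tending to one, the densities of $\nu_f$ and $\nu_{-f}$ are at most $e^{C'd}$. The neurons with $b_t\equiv0$ are independent, uniform, and independent of $f$. If $n\ge e^{(C'+1)d}$, rejection sampling among them produces $d^p$ independent samples from each of $\nu_f$, $\nu_{-f}$ and the uniform measure, with probability tending to one.

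Apply Lemma S2.2 to these $3d^p$ neurons. Multiply their weights by $n/(3d^p)$ and set all other weights to zero. This preserves both the network output and the constraint on the weights. ∎
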